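# Aggregative Efficiency in Growing and Changing Networks: A Sharp Threshold for the Two-Signal Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational agents with Gaussian signals arrive in generations and observe members of the preceding generation. Dasaratha and He showed that, with a fixed generation size and a fixed symmetric observation pattern, society eventually aggregates fewer than two signals per generation. We replace these three restrictions by a connectivity condition and determine how large generations can be. With at most $K$ agents per generation, the bound takes effect after order $K^{3/4}$ generations, and this order is optimal. With growing generations, the bound holds whenever generation $t$ has $o(t^{4/3})$ members. With $O(t^{4/3})$ members, it can fail by any constant factor. We also obtain exact learning rates for transitive and dense networks, and nearly exact rates for random networks.

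## 1 Introduction

People who learn from their predecessors see choices that mix new evidence with inherited beliefs. When they cannot separate the two, most of the new evidence is lost. Dasaratha and He (2022, 2026) measure this loss in *symmetric generations networks*. Each generation has $K$ members, each agent observes $d$ members of the preceding generation, any two contemporaries share $c$ neighbors, and the pattern repeats forever. Their main theorem says that the long-run number of signals aggregated per generation is
$$1+\frac{d^2-d}{d^2-d+c}<2. \tag{1}$$

Formula (1) suggests that a larger population cannot overcome confounding. But it concerns very regular networks, and it holds the generation size fixed while time passes. This paper asks what happens when observations are irregular, change over time, and connect ever larger generations.

Our only structural assumption is that contemporaries have the same ancestors $\tau$ generations back. Theorem 1 is a finite-time bound for all such networks. If generations have at most $K$ members, then after order $\tau^3K^{3/4}$ generations society aggregates at most $2-1/K$ signals per generation, up to an additive error that the theorem quantifies.

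Theorem 2 locates the growth rate at which this conclusion breaks down. For fixed $\tau$, the two-signal bound holds on every network whose generation sizes are $o(t^{4/3})$. For every $L$, however, there is a network with $\tau=3$ and sizes $O(t^{4/3})$ in which every agent of generation $t\ge 2$ aggregates at least $Lt$ signals. Any larger exponent permits superlinear learning.

Below the threshold, the bound is often attained. We derive exact rates for transitive networks and for networks with growing degrees, and recover (1) as a special case. When each agent samples $d\geq2$ predecessors at random, the rate lies between $2-3/\sqrt K$ and $2-1/K$.

### 1.1 Related Literature

The model, the log-linearity of actions, and the signal-counting measure are due to Dasaratha and He. For symmetric networks, their 2022 presentation also bounds single-generation gains after order $K\log K$ generations. Our finite-time bound concerns cumulative gains. Their 2026 version proves a bound of four signals when agents observe several entire generations, a setting we do not treat. For random networks, it proves information loss in a specific early generation and reports simulations in which the rate falls below two. Proposition 2 establishes this for the long-run average under uniform sampling.

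Harel, Mossel, Strack, and Tamuz (2021) and Huang, Strack, and Tamuz (2024) bound learning rates independently of population size for long-lived agents with coarse actions. Here actions reveal beliefs.

We borrow several ideas. Mossel, Olsman, and Tamuz (2016) study Gaussian learning through linear estimation. Kearns, Roth, and Ryu (2025) use the fact that the improvement along a link equals the squared distance between the two predictions, and chain it along paths, as we do in Lemma A.1. Our connectivity condition is the identical-ancestors property studied by Chang (1999). Dasaratha, Golub, and Hak (2023) show that observers can filter out a confound by comparing groups who weight it differently. Their differences come from signal precisions, while ours come from the network.

## 2 Model

The state $\omega\in\{0,1\}$ has a uniform prior. Agent $i$ receives a signal $s_i\sim\mathcal N(2\omega-1,\sigma^2)$, independently across agents given $\omega$. She sees the actions of her neighbors $N(i)$ and plays her posterior probability $a_i$ that $\omega=1$. The network and rationality are common knowledge.

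Agents form generations $V_1,V_2,\ldots$ of finite sizes $K_t\geq1$. Members of $V_1$ have no neighbors. For $i\in V_t$ with $t\geq2$, the neighborhood $N(i)$ is an arbitrary nonempty subset of $V_{t-1}$. Write $N(W)=\bigcup_{i\in W}N(i)$. The *ancestors* of an agent are her neighbors, their neighbors, and so on.

Let $\lambda_i=2s_i/\sigma^2$ be the log-signal and $\ell_i=\log(a_i/(1-a_i))$ the log-action. Agent $i$ *aggregates $r_i$ signals* if $\ell_i\sim\mathcal N(\pm2r_i/\sigma^2,\,4r_i/\sigma^2)$ in the two states. We call $r_i$ her accuracy. With agents numbered in order of arrival, *aggregative efficiency* is $\lim_i r_i/i$.

## 3 Basic Results about Actions and Accuracy

### 3.1 Actions as Projections

We identify a combination $\sum_jv(j)\lambda_j$ of log-signals with its finitely supported weight vector $v$. Let $e_i$ be the unit vector of agent $i$, and let $\bar e_W$ be the average of these vectors over a set $W$. Put
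$$\mu(v)=\sum_jv(j),\qquad Q(v)=2\mu(v)-\|v\|^2 .$$

The next lemma recasts Dasaratha and He's Propositions 1 and 2. Proofs are collected in the Appendix.

**Lemma 1.** *Each log-action has a weight vector $w_i$. For a finite set $W$ of agents, let $E_W=\operatorname{span}\{w_j:j\in W\}$. Let $p_W\in E_W$ be the vector with $\langle p_W,v\rangle=\mu(v)$ for all $v\in E_W$, and let $R(W)=\|p_W\|^2$. Then:*

1. *$R(W)=\mu(p_W)=\max_{v\in E_W}Q(v)$, and the maximum is attained at $p_W$.*
2. *$w_i=e_i+p_{N(i)}$, and $r_i=\mu(w_i)=\|w_i\|^2=1+R(N(i))$.*
3. *If $j\in N(i)$, then $\|w_i-w_j\|^2=r_i-r_j\geq1$.*

Thus $R(W)$ is the accuracy of an outsider who sees the actions in $W$.

### 3.2 An Example of Cancelling a Confound

Suppose $m$ agents share a neighborhood and each has accuracy $r$. Their average weight vector $x$ has $\mu(x)=r$ and $\|x\|^2=r-1+1/m$. Someone who observes all of them uses $\kappa x$, where $\kappa=r/(r-1+1/m)$.

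Let the next generation have two groups of size $m$. Members of $Y$ observe all $m$ predecessors, while members of $X$ each observe a different one. The group averages are $\kappa x+\bar e_Y$ and $x+\bar e_X$. Subtracting $\kappa$ times the second from the first removes the inherited belief. The remainder is worth $m(\kappa-1)^2/(1+\kappa^2)\approx m/(2r^2)$ signals.

Since $r$ is at least the number of generations elapsed, one might expect size to matter only when $K_t$ is of order $t^2$. In fact it matters much earlier.

## 4 Generations Networks

### 4.1 Connected Generations Networks

**Definition 1.** The network is *$\tau$-connected* if, for every $t>\tau$, all members of $V_t$ have the same set of ancestors in $V_{t-\tau}$.

The definition allows unequal degrees, changing links, and agents whom nobody observes. Some such condition is needed: an agent who observes the ends of many isolated chains aggregates all of their signals.

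**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose the network is $\tau$-connected and $K_t\leq K$ for all $t$. Let $t_0=C\tau^3K^{3/4}$. Then for all $t\geq s\geq t_0$, $i\in V_t$ and $j\in V_s$,*
$$r_i-r_j\ \leq\ \sum_{u=s+1}^t\Big(2-\frac1{K_u}\Big)+t_0+6\tau^2\log t .$$

In particular, a constant generation size $K$ gives $\limsup_i r_i/i\leq(2K-1)/K^2$. This is the efficiency of the maximal network, in which everyone observes the whole preceding generation.

The proof tracks a *reserve*: information that can be recovered from a generation's actions jointly but that none of its members holds. A large reserve either passes to the agents or is eroded by the noise in new signals. After $t_0$ generations it can no longer be replenished.

### 4.2 Growing Generations

Let $\bar K_T=\max_{t\leq T}K_t$. Let $\tau_T$ be the least $\tau\geq1$ for which the condition in Definition 1 holds for all $\tau<t\leq T$.

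**Theorem 2.**

**(a)** *Suppose*
$$\tau_T^4\,\bar K_T=o(T^{4/3}). \tag{2}$$
*Then, uniformly over $i\in V_t$,*
$$r_i\leq\sum_{u=1}^t\Big(2-\frac1{K_u}\Big)+o(t).$$
*In particular, this holds in every $\tau$-connected network with $K_t=o(t^{4/3})$.*

**(b)** *There is an absolute constant $C'$ such that, for every $L\geq1$ and $\alpha\in[4/3,5/3]$, some $3$-connected network has $K_t\leq C'Lt^\alpha$ for all $t$ and*
$$r_i\geq Lt^{\alpha-1/3}\qquad\text{for all } i\in V_t,\ t\geq2.$$

Taking $\alpha=4/3$ shows that $o(t^{4/3})$ cannot be weakened to $O(t^{4/3})$, even if two is replaced by a larger constant. It also shows that, for $\tau=3$, Theorem 1 fails for every choice of $t_0=o(K^{3/4})$. Otherwise the proof of (a) would apply to the network in (b).

Here is an informal account of the exponent. Releasing a reserve $H$ can create disagreement of order $H$. The comparison in Section 3.2 then produces a new reserve of order $KH^2/r^2$, so the reserve renews itself when $H\gtrsim r^2/K$. Between releases, noise erodes it at a rate of about $H^2/K$, so it must be released about every $K/H$ generations. Accuracy therefore grows at rate $H^2/K$. Linear growth corresponds to $H\asymp\sqrt K$ and $r\asymp t$, and renewal then requires $K^{3/2}\gtrsim t^2$.

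### 4.3 Exact Rates of Learning

Call a network *transitive* if any agent can be mapped to any contemporary by a permutation of the agents that preserves generations and links.

**Proposition 1.** *Let $i\in V_t$.*

**(a)** *If the network is transitive and satisfies (2), then $r_i=\sum_{u\leq t}(2-1/K_u)+o(t)$.*

**(b)** *If the network satisfies (2) and $\min_{j\in V_t}|N(j)|\to\infty$, then $r_i=2t+o(t)$.*

**(c)** *In a symmetric network with $c\geq1$, we have $r_i=(2-1/k)t+O(\log t)$, where $k=1+d(d-1)/c$.*

Part (c) recovers Dasaratha and He's formula (1). Their remaining case $c=0$ consists of disjoint chains, where $r_i=t$. Part (a) implies, for example, that a ring in which each agent observes two adjacent positions has the same aggregative efficiency as the maximal network.

### 4.4 Random Networks

**Proposition 2.** *Fix $2\leq d\leq K$. Let every generation have size $K$, and let the neighborhoods be independent, uniformly random $d$-subsets of the preceding generation. The realized network is common knowledge. Almost surely, uniformly over $i\in V_t$,*
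$$2-\frac3{\sqrt K}-o(1)\ \leq\ \frac{r_i}{t}\ \leq\ 2-\frac1K+o(1).$$

In a large generation, two random observations thus give almost the same long-run rate as observing everyone.

## 5 Conclusion

The two-signal bound requires neither symmetry, a repeated observation pattern, nor a constant population. It does require a limit on population growth, and $t^{4/3}$ is the exact order of that limit. We do not claim that the powers of $\tau$ are optimal, or that $r_i/t$ converges in every connected network. Like Dasaratha and He, we rely on Gaussian signals and a commonly known network.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Proceed by induction on generations. Given the state, the log-signals are independent $\mathcal N(\pm2/\sigma^2,4/\sigma^2)$ variables. Observing $W$ amounts to observing their orthogonal projection onto $E_W$. The vector $p_W$ is the projection onto $E_W$ of the all-ones vector, indexed by the agents who have moved so far. The Gaussian log-likelihood ratio of the observation is therefore $\sum_jp_W(j)\lambda_j$.

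Adding an independent private signal gives $w_i=e_i+p_{N(i)}$. The rest of parts 1 and 2 follows from the definition of $p_W$ and the identity $Q(v)=R(W)-\|v-p_W\|^2$ on $E_W$. For $j\in N(i)$ we have $\langle w_i,w_j\rangle=\mu(w_j)=r_j$, and $w_i-w_j$ has $i$th coordinate one. This gives part 3. ∎

We record one consequence. Let $W$ be a nonempty subset of a generation. Its weight vectors are linearly independent, since each contains its own private signal. Write $p_W=\sum_{l\in W}\beta_lw_l$, and put $S=\sum_l\beta_l$ and $b=\|\beta\|$. Then $p_W$ is the sum of $\sum_l\beta_le_l$ and a vector in $E_{N(W)}$. These have disjoint supports, so $Q$ is additive over them. Hence
$$R(W)\leq R(N(W))+2S-b^2,\qquad R(W)=\sum_l\beta_lr_l. \tag{3}$$

### A.2 Proof of Theorem 1

Let $U_t\subseteq V_t$ be the common set of generation-$t$ ancestors of the members of $V_{t+\tau}$. Every later agent also has exactly these ancestors in $V_t$, so $N(U_{t+1})=U_t$. Define
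$$k_t=|U_t|,\qquad R_t=R(U_t),\qquad y_t=\max_{i\in U_t}r_i,\qquad g_t=\frac{y_t-y_{t-\tau}}\tau\quad(t>\tau).$$
By Lemma 1,
$$y_t+1\leq y_{t+1}\leq R_t+1,\qquad t\leq y_t\leq R_t\leq Kt,$$
and every agent in generation $t$ or later has accuracy at least $y_{t-\tau}$.

Each point lies in at most $\tau$ of the intervals $(y_{u-\tau},y_u]$. So for nonincreasing $f\geq0$ and $\tau\leq s\leq t$,
$$\sum_{u=s+1}^tg_uf(y_u)\leq\int_{s+1-\tau}^{Kt}f(y)\,dy. \tag{4}$$

Set
$$B=3\tau^2\sqrt K,\qquad t_1=\lceil MB^{3/2}\rceil,$$
where $M\geq240$ is an absolute constant chosen in Lemma A.2. Note that $\tau\leq\sqrt B$, $K\tau^2\leq B^2$ and $t_1\geq2\tau$. In this subsection all implied constants are absolute and independent of $M$.

Let $\beta$, $S_t$ and $b_t$ be as in (3) for $W=U_t$.

**Lemma A.1.** *For $t>\tau$,*
$$R_t-y_t\leq Bb_tg_t, \tag{5}$$
$$R_t-R_{t-1}\leq2+\frac{2B^2g_t^2}{y_t^2}-\frac{b_t^2}2, \tag{6}$$
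$$R_t-R_{t-1}\leq2-\frac1{k_t}+\frac{6\tau^2g_t}{y_t}+\frac{B^2g_t^2}{y_t^2}. \tag{7}$$

*Proof.* Choose $j\in U_t$ and $o\in U_{t-\tau}$ with $r_j=y_t$ and $r_o=y_{t-\tau}$. Every $l\in U_t$ is joined to $o$ by a path of $\tau$ links. Lemma 1(3) and Cauchy–Schwarz give
$$0\leq y_t-r_l\leq\tau g_t,\qquad\|w_l-w_o\|^2\leq\tau(r_l-r_o)\leq\tau^2g_t .$$
Thus $\|w_l-w_j\|^2\leq4\tau^2g_t$. Now
$$R_t-y_t=\mu(p_{U_t})-\langle p_{U_t},w_j\rangle=\sum_l\beta_l\,\frac{r_l-y_t+\|w_l-w_j\|^2}2 .$$
Each fraction has absolute value at most $2\tau^2g_t$. So $R_t-y_t\leq2\tau^2\sqrt{k_t}\,b_tg_t$, which implies (5).

By (3), $y_t(S_t-1)=\sum_l\beta_l(y_t-r_l)+R_t-y_t$. Therefore
$$S_t\leq1+b_t\xi,\qquad\text{where }\ \xi=\frac{3\tau^2\sqrt{k_t}\,g_t}{y_t}\leq\frac{Bg_t}{y_t}.$$
Inequality (6) follows from (3) and $2b_t\xi\leq2\xi^2+b_t^2/2$.

For (7), put $\varepsilon=k_t^{-1/2}$. If $b_t\leq\varepsilon$, then $2S_t-b_t^2\leq2\sqrt{k_t}\,b_t-b_t^2\leq2-1/k_t$. If $b_t=\varepsilon+x$ with $x>0$, then
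$$2S_t-b_t^2\leq2-\varepsilon^2+2\varepsilon\xi+2x\xi-x^2\leq2-\varepsilon^2+2\varepsilon\xi+\xi^2 .$$
In both cases (3) gives (7). ∎

We measure the reserve by
$$\Phi_t=R_t-\frac{y_t+y_{t-1}+\dots+y_{t-\tau+1}}\tau\ \geq\ R_t-y_t\geq 0\qquad(t\geq\tau).$$

**Lemma A.2.** *If $M$ is large enough, then for all $t>2t_1$,*
$$\Phi_t\leq27B,\qquad g_t\leq28B,\qquad R_t-y_{t-\tau}\leq55\tau B.$$

*Proof.* For $t>\tau$ we have
$$\Phi_t-\Phi_{t-1}=R_t-R_{t-1}-g_t,\qquad\Phi_t\leq B(1+b_t)g_t,\qquad g_t\leq\Phi_{t-1}+1. \tag{8}$$
The second relation follows from (5) and $\Phi_t\leq R_t-y_t+\tau g_t$. The third follows from $\tau\Phi_{t-1}\geq R_{t-1}-y_{t-\tau}\geq\tau g_t-1$.

*Step 1: a drift inequality.* Let $J_t=\max\{0,\ 2B^2g_t^2/y_t^2-g_t/2\}$. If $J_t>0$, then $4B^2g_t/y_t^2>1$. Hence in all cases
$$J_t\leq8B^4g_t^3/y_t^4. \tag{9}$$
By (6) and (8), $\Phi_t-\Phi_{t-1}\leq2+J_t-b_t^2/2-g_t/2$. The arithmetic–geometric mean inequality and (8) give
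$$\frac{1+b_t^2+g_t}2\geq\frac{(1+b_t)^2+g_t+g_t}4\geq\frac34\Big(\frac{\Phi_t}B\Big)^{2/3}.$$
Therefore $\Phi_t+\frac34(\Phi_t/B)^{2/3}\leq\Phi_{t-1}+\frac52+J_t$.

Suppose $\Phi_t>27B$. Then $(\Phi_t/B)^{2/3}>9$, so
$$\Phi_t+\tfrac13(\Phi_t/B)^{2/3}\leq\Phi_{t-1}+J_t.$$
With $\phi=\Phi_t^{1/3}\geq3$ and $\eta=B^{-2/3}/12$, the left side equals $\phi^3+4\eta\phi^2$, which is at least $(\phi+\eta)^3$. Taking cube roots,
$$\Phi_t>27B\quad\Longrightarrow\quad\Phi_t^{1/3}+\eta\leq\Phi_{t-1}^{1/3}+J_t^{1/3}. \tag{10}$$

*Step 2: the reserve becomes small.* Sum (7), using $g_t\leq y_t$ and (4) with $f(y)=1/y$. This gives
$$\Phi_{t_1}\leq R_{t_1}\leq K\tau+2t_1+(6\tau^2+B^2)\log(Kt_1)=O(MB^{5/2}).$$
By (9) and (4),
$$\sum_{t=t_1+1}^{2t_1}J_t^{1/3}\leq2B^{4/3}\int_{t_1/2}^\infty y^{-4/3}\,dy=O(B^{5/6}).$$
If $\Phi_t>27B$ throughout $(t_1,2t_1]$, then summing (10) yields
$$MB^{5/6}/12\leq t_1\eta=O(M^{1/3}B^{5/6}).$$
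This is false for a sufficiently large absolute constant $M$, which we now fix. So $\Phi_t\leq27B$ for some $t\in(t_1,2t_1]$.

*Step 3: it stays small.* Suppose $t>t_1$ and $\Phi_{t-1}\leq27B$. Then (8) gives $g_t\leq28B\leq y_t^2/(4B^2)$, so $J_t=0$. By (10), $\Phi_t>27B$ is impossible. Induction proves the first two claims. The third follows from $R_t-y_{t-\tau}\leq\Phi_t+\tau g_t$. ∎

The next lemma extends control to all agents, including those outside $U_t$.

**Lemma A.3.** *If $t\geq3t_1$ and $i\in V_t$, then $|r_i-R_t|\leq57\tau B$.*

*Proof.* The lower bound on $r_i$ follows from $r_i\geq y_{t-\tau}$ and Lemma A.2.

For the upper bound, let $W_t=\{i\}$ and $W_{u-1}=N(W_u)$, so that $W_{t-\tau}=U_{t-\tau}$. Put
$$y=y_{t-2\tau}\geq MB^{3/2},\qquad Z_u=R(W_u)-y\quad(t-\tau\le u\le t).$$
Lemma A.2 gives $Z_{t-\tau}\leq55\tau B$.

For $t-\tau<u\leq t$, each $l\in W_u$ satisfies $0\leq r_l-y\leq Z_{u-1}+1$. The identity in (3), applied to $W_u$, gives
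$$S\leq1+Z_u/y+b\sqrt K(Z_{u-1}+1)/y .$$
Substituting into the inequality in (3) and maximizing over $b$,
$$Z_u\leq Z_{u-1}+2+\frac{2Z_u}y+\frac{K(Z_{u-1}+1)^2}{y^2}.$$

Suppose $Z_{u-1}\leq57\tau B$. The last term is then at most $58^2B/M^2\leq B$. Since $y\geq4$, it follows that $Z_u\leq120\tau B$, and hence $2Z_u/y\leq240/M\leq1$. Thus $Z_u\leq Z_{u-1}+3+B\leq Z_{u-1}+2B$.

Induction over the $\tau$ steps gives $r_i-y=Z_t\leq57\tau B$. Finally, $y\leq R_t$. ∎

To prove the theorem, let $t\geq s\geq3t_1$. Summing (7), with (4) and $g_u\leq28B$, gives
$$R_t-R_s\leq\sum_{u=s+1}^t\Big(2-\frac1{k_u}\Big)+6\tau^2\log(Kt)+\frac{28B^3}{t_1}.$$
By Lemma A.3, $r_i-r_j\leq R_t-R_s+114\tau B$. We have $k_u\leq K_u$. Each of $\tau^2\log K$, $B^3/t_1$ and $\tau B$ is $O(B^{3/2})=O(\tau^3K^{3/4})$. Choose $C$ so that $t_0$ exceeds both $3t_1$ and the sum of these error terms. ∎

### A.3 Proof of Theorem 2(a)

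*Truncate* the network at $T$ by replacing each later generation with one agent who observes the whole preceding generation. The result is $\tau_T$-connected, has sizes at most $\bar K_T$, and has the same accuracies through generation $T$.

By (2), its $t_0$ is $o(T)$, and so is $\tau_T^2\log T$. Let $D_T=\max_{i\in V_T}r_i-\sum_{u\leq T}(2-1/K_u)$. For large $T$, Theorem 1 with $s=\lceil T/2\rceil$ gives $D_T\leq D_{\lceil T/2\rceil}+o(T)$. Iterating this inequality gives $\limsup_TD_T/T\leq0$. ∎

### A.4 Proof of Theorem 2(b)

**The network.** Each generation consists of two groups, $X_t$ and $Y_t$. Every member of $Y_{t+1}$ observes exactly $X_t$. The group $X_{t+1}$ is formed by one of two steps.

- *Sampling, with parameter $1\le d\leq|Y_t|$.* Here $|X_{t+1}|=|Y_t|$. The $k$th member observes all of $X_t$ and members $k+1,\dots,k+d$ of $Y_t$, counted cyclically.
- *Copying.* Here $|X_{t+1}|=|X_t|$. The $k$th member observes only the $k$th member of $X_t$.

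We never copy twice in a row. Under either step, $N(X_{t+1})=N(V_{t+1})$. If generation $u\geq3$ is formed by sampling, all of its members observe all of $X_{u-1}$, so they have the same ancestors in $V_{u-2}$. For $t\geq4$, one of the generations $t-1$ and $t$ is formed by sampling. Hence the network is $3$-connected.

**State variables.** Let $x_t$ be the average of $w_i$ over $X_t$. The formulas below show inductively that $x_t$ is constant on every group, and that each deviation $w_i-x_t$, for $i\in X_t$, sums to zero on every group. The deviations therefore have $\mu=0$ and are orthogonal to all vectors that are constant on groups. Consequently
$$p_t:=p_{X_t}=\frac{\mu(x_t)}{\|x_t\|^2}\,x_t,\qquad P_t:=R(X_t)=\frac{\mu(x_t)^2}{\|x_t\|^2}.$$
Each $j\in Y_t$ has $w_j=p_{t-1}+e_j$, where $p_0=0$.

Let $z_t$ be the component of $p_{t-1}$ orthogonal to $x_t$, and define
$$c_t=\mu(z_t)+1,\qquad\gamma_t(d)=\frac{c_t^2}{\|z_t\|^2+1/d},\qquad H_t=\gamma_t(|Y_t|).$$
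Here $H_t$ plays the role of the reserve. We have $\gamma_t(1)\leq c_t^2$ and $\gamma_t(d)\leq\gamma_t(d+1)\leq2\gamma_t(d)$. Thus
$$|c_t|\leq1\leq G\leq H_t\quad\Longrightarrow\quad\gamma_t(d)\in[G/2,G]\ \text{ for some }d. \tag{11}$$

**The effect of sampling.** Suppose $H_t>0$. Write $m=|Y_t|$, $P=P_t$ and $\gamma=\gamma_t(d)$. Consider $i\in X_{t+1}$ with sample $I\subseteq Y_t$.

Her observations span the two orthogonal vectors $x_t$ and $z_t+\bar e_I$, together with the deviations within $X_t$ and the differences $e_j-e_l$ within $I$. The deviations and differences have $\mu=0$ and are orthogonal to the first two vectors. Therefore
$$w_i=p_t+\frac\gamma{c_t}(z_t+\bar e_I)+e_i,\qquad r_i=P+\gamma+1 .$$
Averaging over $i$ replaces $\bar e_I$ by $\bar e_{Y_t}$ and $e_i$ by $\bar e_{X_{t+1}}$. So $x_{t+1}=p_t+q$, where
$$q\perp p_t,\qquad\mu(q)=\gamma+1,\qquad\nu:=\|q\|^2=\frac{\gamma^2}{H_t}+\frac1m .$$
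It follows that $z_{t+1}=(\nu p_t-Pq)/(P+\nu)$, and hence
$$P_{t+1}=\frac{(P+\gamma+1)^2}{P+\nu},\qquad\|z_{t+1}\|^2\leq\nu,\qquad c_{t+1}=-\gamma+\nu\,\frac{P+\gamma+1}{P+\nu}. \tag{12}$$

**Lemma A.4 (Holding a reserve).** *Suppose $|Y_t|=|Y_{t+1}|=m$, $|c_t|\leq1$, $P_t\geq2$ and $H_t\geq h>0$, where $\varepsilon:=1/h+8/m\leq1/2$. Then some sampling step gives*
$$|c_{t+1}|\leq1,\qquad H_{t+1}\geq h-\frac{8h^2}m-4,\qquad P_t\leq P_{t+1}\leq P_t+6 .$$

*Proof.* By (11), choose $\gamma\in[1/2,1]$. Then $\nu+1/m\leq\gamma^2\varepsilon$. The last fraction in (12) is at most $2$, so $-\gamma\leq c_{t+1}\leq-\gamma(1-2\varepsilon)$. Thus $|c_{t+1}|\le1$ and
$$H_{t+1}\geq\frac{(1-2\varepsilon)^2}\varepsilon\geq\frac1\varepsilon-4\geq h-\frac{8h^2}m-4 .$$
Finally, $\nu\leq1$ gives $P\leq P_{t+1}\leq(P+2)^2/P\leq P+6$. ∎

**Lemma A.5 (Renewing a reserve).** *Let $P=P_t$ and $m=|Y_t|\leq|Y_{t+2}|$. Suppose $|c_t|\leq1$, $H_t\geq4\Gamma$, $\Gamma\geq8$ and $2\Gamma\leq P\leq m/5$. Then some sampling step, followed by a copying step, gives*
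$$|c_{t+2}|\leq1,\qquad H_{t+2}\geq\frac{m\Gamma^2}{320P^2},\qquad P+\frac\Gamma2\leq P_{t+2}\leq P+3\Gamma+6 .$$
*Moreover, $P_{t+1}\geq P$.*

*Proof.* By (11), choose $\gamma\in[\Gamma/2,\Gamma]$. Then $\nu\leq\gamma/4+1\leq\gamma/2$ and $\gamma+2\leq P$. Write $x=x_{t+1}$, so that $\|x\|^2=P+\nu$. We have
$$p_{t+1}=\kappa x,\qquad\kappa=\frac{P+\gamma+1}{P+\nu}\in[1,2],\qquad P\le P_{t+1}\leq4P\leq m-1 .$$

Copying adds a private signal to each action. So $x_{t+2}=x+\bar e$, where $\bar e=\bar e_{X_{t+2}}$ has squared norm $1/m$. Hence
$$z_{t+2}=\kappa\,\frac{x/m-\|x\|^2\bar e}{\|x\|^2+1/m},\qquad\|z_{t+2}\|^2\leq\frac{\kappa^2}m\leq\frac4m,$$
and
$$-c_{t+2}=\frac{\gamma+1-\nu-(1+P_{t+1})/m}{P+\nu+1/m}.$$
The numerator lies in $[\gamma/2,\gamma+1]$ and the denominator in $[P,2P]$. Therefore $\Gamma/(8P)\leq|c_{t+2}|\leq1$. The bound on $H_{t+2}$ follows from $H_{t+2}\geq mc_{t+2}^2/5$.

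Finally, $P_{t+2}=(P+\gamma+2)^2/(P+\nu+1/m)$ lies between $P+\gamma+2$ and $P+3(\gamma+2)$. ∎

**The schedule.** For $n\geq20$, put
$$\Gamma_n=10Ln^{3\alpha-2},\qquad m_n=\lceil10^6n^2\Gamma_n\rceil .$$
Since $2\leq3\alpha-2\leq3$,
$$\Gamma_n\geq10n^2,\qquad\Gamma_n\le\Gamma_{n+1}\leq2\Gamma_n,\qquad(n+1)\Gamma_{n+1}\leq(n+5)\Gamma_n. \tag{13}$$

We run cycles $n=20,21,\ldots$. Cycle $n$ applies Lemma A.4 $n^2$ times and then applies Lemma A.5 with $\Gamma=\Gamma_n$. We set $|Y_t|=m_n$ whenever the step from $t$ to $t+1$ belongs to cycle $n$. We claim that, at the start of cycle $n$,
$$|c_t|\leq1,\qquad H_t\geq5\Gamma_n,\qquad n\Gamma_n/10\leq P_t\leq5n\Gamma_n. \tag{14}$$

To begin, take $|X_1|=\lceil20\Gamma_{20}\rceil$. Then $z_1=0$, $c_1=1$, $H_1=m_{20}$ and $P_1=|X_1|$, so (14) holds for $n=20$.

Now assume (14) for some $n$. For $h\in[4\Gamma_n,5\Gamma_n]$, the condition $\varepsilon\le 1/2$ in Lemma A.4 holds, and
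$$8h^2/m_n+4\leq200\Gamma_n^2/m_n+4\leq\Gamma_n/n^2 .$$
After the $n^2$ applications of that lemma, we therefore have $|c|\leq1$, $H\geq4\Gamma_n$ and $2\Gamma_n\leq P\leq6n\Gamma_n\leq m_n/5$. Lemma A.5 applies. It preserves $|c|\leq1$ and yields a reserve of at least
$$\frac{10^6}{320\cdot36}\,\Gamma_n\geq5\Gamma_{n+1}.$$
Over the whole cycle, $P$ rises by at least $\Gamma_n/2$ and by at most $6n^2+3\Gamma_n+6\leq4\Gamma_n$. By (13), condition (14) holds for $n+1$.

**Conclusion.** Cycle $n$ lasts $n^2+2$ generations. So a generation $t$ created in that cycle satisfies $t\leq n^3=O(t)$. Its size is at most $2m_{n+1}=O(Ln^{3\alpha})=O(Lt^\alpha)$, and also $K_1=O(L)$. All these implied constants are absolute.

Every agent created in cycle $n$ either observes a whole group $X_u$, with $u$ no earlier than the start of the cycle, or copies an agent who does. Her accuracy is therefore at least the value of $P$ at the start of the cycle. By (14),
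$$r_i\geq n\Gamma_n/10=Ln^{3\alpha-1}\geq Lt^{\alpha-1/3}.\qquad∎$$

### A.5 Proof of Proposition 1

Consider first a network as in Theorem 1 with the following property:

$(*)$ For every $t\geq2$, the average of $p_{N(i)}$ over $i\in U_t$ is a multiple of $p_{U_{t-1}}$.

Applying $\mu$ shows that the multiple equals the average of $R(N(i))/R_{t-1}$. For $t>3t_1$, it lies in $[1/3,1]$, by Lemma A.3 and $R_{t-1}\geq M\tau B$. Call it $1/\theta$. If $k_t=1$, then $\theta=1$.

The vector $p_{U_{t-1}}+\theta\bar e_{U_t}$ is $\theta$ times the average of $w_i$ over $U_t$, so it lies in $E_{U_t}$. Lemma 1(1) gives
$$R_t-R_{t-1}\geq2\theta-\frac{\theta^2}{k_t}=2-\frac1{k_t}+(\theta-1)\Big(2-\frac{\theta+1}{k_t}\Big)\geq2-\frac1{k_t}.$$
By Lemma A.3, for $t\geq s\geq3t_1$, $i\in V_t$ and $j\in V_s$,
$$r_i-r_j\geq\sum_{u=s+1}^t\Big(2-\frac1{k_u}\Big)-114\tau B. \tag{15}$$

**(a)** Truncation preserves transitivity. In a truncated network, $U_t$ is nonempty and invariant under the automorphisms, so $U_t=V_t$. Both vectors in $(*)$ are invariant elements of $E_{V_{t-1}}$. By linear independence and transitivity, such elements are multiples of $\sum_{j\in V_{t-1}}w_j$. So $(*)$ holds. Applying (15) in the halving argument of Section A.3 gives the lower bound, and Theorem 2(a) gives the upper bound.

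**(b)** Let $d=|N(i)|$. Evaluating $Q$ at the average of the neighbors' vectors gives
$$r_i\geq1+\frac1d\sum_{j\in N(i)}r_j+\frac1{2d^2}\sum_{j,l\in N(i)}\|w_j-w_l\|^2. \tag{16}$$
Distinct contemporaries satisfy $\|w_j-w_l\|^2\geq2$, because of their private signals. Thus $r_i\geq\min_{j\in N(i)}r_j+2-1/d$. Sum over generations and combine with Theorem 2(a).

**(c)** If $c=d$, everyone observes the same $d$ positions. The network is $1$-connected, $k_t=d=k$, and $(*)$ is immediate.

Suppose $1\leq c<d$, and let $A$ be the $K\times K$ observation matrix. We use a standard argument about symmetric designs (Ryser, 1950). We have $A\mathbf 1=d\mathbf 1$ and $AA^\top=(d-c)I+c\mathbf 1\mathbf 1^\top$. So $A$ is invertible, and $A^\top\mathbf 1=\frac{d-c+cK}{d}\mathbf 1$. Summing entries gives $A^\top\mathbf 1=d\mathbf 1$ and $K=k$.

The doubly stochastic matrix $A/d$ has norm $\sqrt{d-c}/d<1$ on $\mathbf 1^\perp$. Hence some power $A^\tau$ is strictly positive. The network is then $\tau$-connected, with $U_t=V_t$.

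Suppose a generation's Gram matrix $\Sigma$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$, as it is for the first generation. Then all members of the next generation put one common weight $\beta$ on each neighbor. Their Gram matrix $\beta^2A\Sigma A^\top+I$ has the same form. By induction, and since $A$ has equal column sums, both vectors in $(*)$ are multiples of $\sum_{j\in V_{t-1}}w_j$.

In both cases $(*)$ holds with $k_t=k$. The claim follows from (15) and the final step of Section A.2, which gives the upper bound in terms of $k_u$. ∎

### A.6 Proof of Proposition 2

Independently across generations and with a fixed positive probability, all members of a generation draw the same neighborhood. When this happens in generation $u$, all agents from generation $u$ onward have the same ancestors in each generation before $u$. By the Borel–Cantelli lemma, $\tau_T=O(\log T)$ almost surely. Theorem 2(a) gives the upper bound.

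For the lower bound, let $\tilde O$ hide powers of $\log t$ and constants that may depend on the realized network. By Theorem 1 and truncation, accuracies differ by $\tilde O(1)$ within generation $t$ and along the links from $V_t$ to $V_{t-1}$.

For $i\in V_t$, write $p_{N(i)}=\sum_l\beta_{il}w_l$. Since $\beta_{il}=w_i(l)$, Lemma 1(3) gives $(\beta_{il}-1)^2\leq r_i-r_l=\tilde O(1)$. The identity $\sum_l\beta_{il}r_l=r_i-1$, together with $r_i\geq t$, then gives $\sum_l\beta_{il}=1+\tilde O(1/t)$. By induction, for each fixed $n$, the weights that $w_i$ puts on $V_{t-n}$ sum to $1+\tilde O(1/t)$. At most $d^n$ of them are nonzero, so their squares sum to at least $d^{-n}-o(1)$.

Choose $n_0$ with $d^{n_0}\leq\sqrt K<d^{n_0+1}$. For distinct contemporaries $j$ and $l$, let $I_n(j,l)$ indicate that they have no common ancestor $n$ generations earlier, with $I_0=1$. By disjointness of supports,
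$$\|w_j-w_l\|^2\geq2\sum_{n=0}^{n_0}d^{-n}I_n(j,l)-o(1).$$
So (16) becomes
$$r_i\geq1+\frac1d\sum_{j\in N(i)}r_j+F_i-o(1),\qquad F_i=\frac1{d^2}\sum_{\substack{j,l\in N(i)\\ j\neq l}}\ \sum_{n=0}^{n_0}d^{-n}I_n(j,l). \tag{17}$$

Two ancestries first meet at depth $a$ with probability at most $d^{2a}/K$. Hence $\mathbb P(I_n=0)\leq\frac43d^{2n}/K$, and
$$\mathbb EF_i\geq\Big(1-\frac1d\Big)\sum_{n=0}^{n_0}\Big(d^{-n}-\frac{4d^n}{3K}\Big)\geq1-d^{-n_0-1}-\frac{4d^{n_0}}{3K}\geq1-\frac3{\sqrt K}.$$

Average (17) over $V_t$, and let $\bar r_t$ be the mean accuracy of that generation. The generation averages of $F_i$ form a bounded, stationary sequence with finite-range dependence, so the strong law applies to them.

The average of the neighbor terms is $\bar r_{t-1}$ plus a martingale difference. This difference is bounded by the spread of accuracies in $V_{t-1}$, which is predictable and almost surely $\tilde O(1)$. Its conditional variances divided by $t^2$ are therefore summable, so its partial sums are almost surely $o(t)$.

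Summing over generations gives $\liminf_t\bar r_t/t\geq2-3/\sqrt K$. Since $r_i-\bar r_t=\tilde O(1)$, the result follows. ∎

## References

Chang, J. T. (1999). Recent common ancestors of all present-day individuals. *Advances in Applied Probability* 31.

Dasaratha, K., B. Golub, and N. Hak (2023). Learning from neighbours about a changing state. *Review of Economic Studies* 90.

Dasaratha, K., and K. He (2022). Aggregative efficiency of Bayesian learning in networks. Presentation, Simons Institute, December 1.

Dasaratha, K., and K. He (2026). Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, version dated October 26.

Harel, M., E. Mossel, P. Strack, and O. Tamuz (2021). Rational groupthink. *Quarterly Journal of Economics* 136.

Huang, W., P. Strack, and O. Tamuz (2024). Learning in repeated interactions on networks. *Econometrica* 92.

Kearns, M., A. Roth, and E. Ryu (2025). Networked information aggregation via machine learning. arXiv:2507.09683.

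Mossel, E., N. Olsman, and O. Tamuz (2016). Efficient Bayesian learning in social networks with Gaussian estimators. arXiv:1002.0747.

Ryser, H. J. (1950). A note on a combinatorial problem. *Proceedings of the American Mathematical Society* 1.
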